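# LEARNING OVERLAPPING GAUSSIAN MIXTURES FROM ACCURATE LIST PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering the components of a mixture of $k$ Gaussians takes exponentially many samples in $k$ in the worst case. The known learning-augmented algorithm assumes that every two components have overlap polynomially small in $\varepsilon/k$, which excludes the hard instances. We remove this assumption when the advice comes from a *predictor*: a function, which we may evaluate, that maps a point to a list of at most $\beta$ labels. Suppose that the predictor misses the label of each component with probability at most a small constant $\alpha_0(\beta)$, and lists each label at most $\beta$ times as often as that label occurs. Then we recover the weights and components to accuracy $\varepsilon$ in time $(dk/\varepsilon)^{f(\beta)}$, with no further condition on separation, weights or condition numbers. Thus the list size replaces the number of components in the exponent. We also prove that mixtures admitting a $\beta$-list predictor of error $\alpha_0(\beta)$ are Hölder-identifiable, with constants independent of $k$ and $d$. Finally, we show that the exponent must grow with $\beta$, that lists which depend on the hidden label do not suffice, and that the identifiability theorem fails unless $\alpha_0(\beta)$ tends to zero.

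## 1 INTRODUCTION

A Gaussian mixture model (GMM) is a density $p=\sum_{j=1}^k w_jG_j$ on $\mathbb R^d$ with $G_j=\mathcal N(\mu_j,\Sigma_j)$. Moitra & Valiant (2010) and Belkin & Sinha (2015) showed that its parameters can be learned in polynomial time for every fixed $k$. Bakshi et al. (2022) made this robust to outliers. In all of these results the exponent grows with $k$, and it has to. Parameter recovery needs exponentially many samples in $k$, already on the line (Moitra & Valiant, 2010; Hardt & Price, 2015). In high dimension, even density estimation has statistical query complexity $d^{\Omega(k)}$ (Diakonikolas et al., 2017). For density estimation, Chen & Kalavasis (2026) recently gave an improper algorithm with runtime $d^{\mathrm{poly}(1/w_{\min})\log(1/\varepsilon)}$.

**Learning-augmented algorithms.** Algorithms with predictions (Mitzenmacher & Vassilvitskii, 2020) use the output of a trained model to get around worst-case barriers. Anonymous (n.d.) brought this idea to GMMs through a *list oracle*, which attaches $\beta$ candidate labels to each sample. They asked whether such advice gives sample complexity and runtime polynomial in $k$ under minimal assumptions on the mixture.

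Their algorithm is polynomial for constant $\beta$, a small constant error rate and bounded precision, provided that $1-d_{\mathsf{TV}}(G_i,G_j)\le(\varepsilon/k)^{\Omega(1)}$ for all $i\ne j$. (Their single-label Theorem B.3 is stated without this hypothesis, but its proof invokes a result that assumes it.) The instances behind the sample lower bounds have heavily overlapping components. Hence it remained open whether advice helps on the mixtures that motivated the question.

### 1.1 OUR CONTRIBUTIONS

**List predictors.** A trained model, or an ensemble of $\beta$ models, sees the point but not its hidden label. We therefore model advice as a function $L$ from points to lists of at most $\beta$ labels. It has *error* $\alpha$ if, for each $j$, a sample from $G_j$ receives the label $j$ with probability at least $1-\alpha$. It is *precise* if a sample from $p$ receives the label $j$ with probability at most $\beta w_j$. These are the recall and precision conditions of Anonymous (n.d.). Subject to them, $L$ may be adversarial.

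We measure accuracy by the cost $W(p,\widehat p)$ of transporting the weighted components of $p$ to those of $\widehat p$ (Definition 2.2). This distance controls both the parameters and the total variation distance.

**Theorem 1.1.** *For every $\beta$ there are $\alpha_0(\beta)>0$, $f(\beta)$ and an algorithm with the following guarantee. Let $p$ be a mixture of $k$ nondegenerate Gaussians in $\mathbb R^d$. Given $\varepsilon\in(0,1/2)$, samples from $p$, and query access to a precise $\beta$-list predictor of error $\alpha_0(\beta)$, the algorithm runs in time $(dk/\varepsilon)^{f(\beta)}$. With probability at least $0.9$, it outputs a mixture $\widehat p$ of at most $k$ Gaussians with*
$$d_{\mathsf{TV}}(p,\widehat p)\le W(p,\widehat p)\le\varepsilon .$$

The error of the predictor does not depend on $\varepsilon$, $k$ or $d$, and components may be arbitrarily close. For example, take a uniform mixture of unit-variance Gaussians on the line. Place the means in unit intervals, $\beta/2$ to an interval, with the intervals a large constant apart. Each interval may hold a moment-matching hard instance, and a constant fraction of its samples land nearer to another interval. The predictor that lists the labels of the nearest interval satisfies our hypotheses.

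**Identifiability.** A function of the sample reveals nothing about the hidden label beyond the sample itself. So why does the exponential sample lower bound disappear? The reason is that the mere existence of a good predictor constrains the mixture. Our second result needs neither precision nor access to the predictor.

**Theorem 1.2.** *For every $\beta$ there are $\alpha_0,K,c>0$, depending only on $\beta$, such that the following holds in every dimension. Let $p$ and $p'$ be GMMs with any numbers of components and any weights, each admitting some $\beta$-list predictor of error $\alpha_0$. Then*
$$W(p,p')\le K\,d_{\mathsf{TV}}(p,p')^{c}.$$
*Consequently, ignoring runtime, $\tilde{\mathcal O}_\beta(kd^2/\varepsilon^{2/c})$ unlabeled samples suffice to learn such a mixture of $k$ Gaussians to accuracy $\varepsilon$ in $W$.*

**Lower bounds.** Three features of these theorems cannot be avoided.

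**Theorem 1.3.**

1. *In Theorem 1.1, $\Omega((9\beta^2\varepsilon)^{-\beta})$ samples are necessary for $\beta\ge2$ and $\varepsilon\le1/(9\beta^2)$, even if $d=1$ and the predictor never errs.*
2. *If the lists may depend on the hidden label, then $k^{\Omega(k)}$ samples are necessary to achieve $W\le1/(9k^2)$. This holds for uniform mixtures on the line, with lists of size at most two that always contain the true label and that contain each label with probability at most $3/k$.*
3. *For every $\alpha>0$ there are $\beta$ and $c_\alpha>0$ such that mixtures admitting $\beta$-list predictors of error $\alpha$ can have $W(p,p')\ge c_\alpha$ while $d_{\mathsf{TV}}(p,p')$ is arbitrarily small.*

We do not compute $\alpha_0(\beta)$ or $f(\beta)$, because one step of the proof uses compactness. Also, the algorithm of Anonymous (n.d.) accepts lists that depend on the hidden label, while ours does not. Part 2 shows that this restriction is needed once separation is dropped.

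**Techniques.** We first prove that a predictable family of Gaussians is rigid. It splits into clusters of at most $\beta$ members such that, for *every* choice of weights, the cluster of a sample can be guessed with small constant error. Bounds on pairwise overlaps cannot show this, since a component has unboundedly many distant neighbors. Instead, we restrict all log-likelihood ratios to a random ellipse and use a one-dimensional covering argument.

Clustering alone is not enough. A constant fraction of the samples is misassigned, so a robust learner run on each cluster stalls at constant accuracy. We show that the difference of two small mixtures cannot concentrate in the tails of its components, however much cancellation occurs. Therefore the interference between clusters is a small fraction of the *current estimation error*. Our algorithm alternates a global least-squares fit with local robust fits and halves this error in each round.

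**Related work.** Running the list-decoder of Ivkov & Kothari (2022) on each label class is due to Anonymous (n.d.). Chen & Kalavasis (2026) fit polynomial multiples of list-decoded Gaussians. Two further ideas come from the work of Liu & Moitra (2022) on constant $k$: annihilating Hermite generating functions by differential operators, and sharpening rough component estimates by polynomial factors. Iterative refinement for separated mixtures appears in Regev & Vijayaraghavan (2017) and Diakonikolas et al. (2020). The random ellipse is the rotation of Maurey and Pisier (Pisier, 1986).

## 2 MODEL

We identify Gaussians with their densities and assume that they are nondegenerate. A degenerate Gaussian returned by a subroutine is replaced by $\mathcal N(0,I)$. Runtime counts real arithmetic operations, Gaussian samples and predictor queries. The two cited subroutines below also depend polynomially on bit complexity. Appendix A collects standard facts.

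**Definition 2.1** (List predictor). *A $\beta$-list predictor for $G_1,\dots,G_k$ is a measurable map $L$ from $\mathbb R^d$ to subsets of $[k]$ of size at most $\beta$. Let $A_j=\{x:j\in L(x)\}$. The predictor has error $\alpha$ if $G_j(A_j)\ge1-\alpha$ for all $j$. If such a predictor exists, the family is $(\beta,\alpha)$-predictable. The predictor is precise for $p=\sum_jw_jG_j$ if $p(A_j)\le\beta w_j$ for all $j$.*

**Definition 2.2** (Component distance). *For $p=\sum_iw_iG_i$ and $p'=\sum_jw'_jG'_j$, let $W(p,p')$ be the minimum of $\sum_{i,j}\gamma_{ij}\,d_{\mathsf{TV}}(G_i,G'_j)$ over couplings $\gamma$ of $w$ and $w'$.*

Suppose the components of $p$ are pairwise at distance at least $\Delta$, that $\widehat p$ has at most $k$ components, and that $W(p,\widehat p)\le\varepsilon<\Delta w_{\min}/2$. Then the components match bijectively. Matched pairs are within $\varepsilon/w_{\min}$, and the weights are within $4\varepsilon/\Delta$ in $\ell_1$.

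**Definition 2.3** (Parameter distance). *Let $\sigma_G(H)$ be the standard deviation of $\log(H/G)$ under $G$, and let $\rho(G,H)=\max(\sigma_G(H),\sigma_H(G))$. We say that $H$ covers $G$ at radius $R$ if $\rho(G,H)\le R$ and $\Sigma_G\preceq1.1\,\Sigma_H$.*

We use two known algorithms, restated in this notation.

**Theorem 2.4** (Theorem 1.4 in Ivkov & Kothari (2022)). *For every $\gamma>0$ there are $b_0$, $R_0$ and a polynomial-time algorithm with the following guarantee. Its input is a sample of size $n\ge d^{\mathrm{poly}(1/\gamma)}$ from a Gaussian $G$, in which up to $(1-\gamma)n$ points have been replaced adversarially. It outputs at most $b_0$ Gaussians, and with probability $0.99$ one of them satisfies $\rho(G,H)\le R_0$.*

**Theorem 2.5** (Theorem 1.6 in Bakshi et al. (2022)). *For every $m$ there are $K\ge1$, $c\in(0,1]$ and an algorithm with the following guarantee. Its input is $\xi$ and samples from a distribution $F$ with $d_{\mathsf{TV}}(F,P)\le\xi$, where $P$ is a mixture of at most $m$ Gaussians. In time $(d/\xi)^{\mathcal O_m(1)}$ it outputs, with high probability, a mixture $\widehat P$ of at most $m$ Gaussians with $W(\widehat P,P)\le K\xi^c$.*

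**Corollary 2.6.** *After adjusting $K$ and $c$, the following hold for mixtures $P,P'$ of at most $m$ Gaussians.*

1. *$W(P,P')\le K\,d_{\mathsf{TV}}(P,P')^c$.*
2. *Given $\xi$ and samples from any $F$, we can compute in time $(d/\xi)^{\mathcal O_m(1)}$ a mixture $\widehat P$ of at most $m$ Gaussians such that $W(\widehat P,P)\le K(d_{\mathsf{TV}}(F,P)+\xi)^c$ with probability $1-\xi$.*

*Proof.* For (1), run the algorithm on $F=P$ with $\xi=d_{\mathsf{TV}}(P,P')$. Its output is close to both $P$ and $P'$. For (2), run it $\mathcal O(\log(1/\xi))$ times for each power of two in $[\xi,1]$. Select among the outputs by a Scheffé tournament against $F$ (Devroye & Lugosi, 2001). The winner is within $\mathcal O_m((d_{\mathsf{TV}}(F,P)+\xi)^c)$ of $P$ in total variation, and (1) applies. □

## 3 LIST PREDICTORS

### 3.1 STRUCTURE OF PREDICTABLE MIXTURES

Our results rest on two dimension-free lemmas, proved in Appendices B.1 and B.2. The first turns lists into clusters.

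**Lemma 3.1** (Rigidity). *For every $B\in\mathbb N$ and $\eta>0$ there are $R_*,\alpha_*>0$ with the following property. Let $(G_i)$ be a finite $(B,\alpha_*)$-predictable family. Join $i$ and $j$ when $\rho(G_i,G_j)\le R_*$, and call the connected components clusters. Then every cluster has at most $B$ members. Moreover, for all weights $u_i\ge0$, not all zero, the functions $h_C=\sum_{i\in C}u_iG_i$ and $h=\sum_Ch_C$ satisfy*
$$\sum_C\int h_C\Big(1-\frac{h_C}{h}\Big)\le\eta\sum_iu_i .$$

The second lemma controls cancellation inside a cluster. It assumes nothing about the positions of the Gaussians.

**Lemma 3.2** (Splitting). *For all $m,D$ there is $\Lambda_0$ with the following property. Let $f=\sum_{i=1}^mP_iG_i$, where the $P_i$ are real polynomials of degree at most $D$. Then $[m]$ can be partitioned into groups $S$, each with a center $G_S\in\{G_i:i\in S\}$, so that $f_S=\sum_{i\in S}P_iG_i$ satisfies*
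$$\|f_S/G_S\|_{L^8(G_S)}\le\Lambda_0\|f\|_1 .$$

**Proof of Theorem 1.2.** Take $\Lambda_0$ for $m=2\beta$ and $D=0$. Apply Lemma 3.1 with $B=2\beta$ and $\eta=(8\beta\Lambda_0)^{-2}$, and set $\alpha_0=\alpha_*$. The components of $p$ and $p'$ together form a $(2\beta,\alpha_0)$-predictable family.

Let $p_C,p'_C$ be the parts of the two mixtures in cluster $C$. Put $f_C=p_C-p'_C$ and $t_C=\|f_C\|_1$, and assume that some $t_C>0$. Give each $i\in C$ the weight $u_i=t_C$. Write $\pi_C=h_C/h$, and for $i\in C$ write $e_i=\mathbb E_{G_i}[1-\pi_C]$. By Lemma 3.2, Cauchy–Schwarz and Lemma 3.1,
$$\sum_C\int|f_C|(1-\pi_C)\le\Lambda_0\sum_iu_i\sqrt{e_i}\le\Lambda_0\sqrt\eta\sum_iu_i\le\frac14\sum_Ct_C .$$
Since $\sum_C\pi_C=1$,
$$\|p-p'\|_1\ge\sum_C\int\pi_C\Big(|f_C|-\sum_{C'\ne C}|f_{C'}|\Big)=\sum_Ct_C-2\sum_C\int|f_C|(1-\pi_C)\ge\frac12\sum_Ct_C .$$

Let $m_C$ be the smaller of the masses of $p_C$ and $p'_C$. If $m_C>0$, their normalizations are within $t_C/m_C$ in total variation. Transport mass $m_C$ inside each cluster using Corollary 2.6(1). The remaining mass is at most $\sum_Ct_C$. By concavity,
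$$W(p,p')\le K\sum_Cm_C(t_C/m_C)^c+\sum_Ct_C\le K\Big(\sum_Ct_C\Big)^c+\sum_Ct_C ,$$
which proves the inequality.

For the sample bound, estimate the density to accuracy $\xi$ from $\tilde{\mathcal O}(kd^2/\xi^2)$ samples (Ashtiani et al., 2020). Output any predictable $k$-mixture within $\xi$ of the estimate. □

### 3.2 THE ALGORITHM

We begin with a constant number of crude candidates for each label. The next lemma is proved in Appendix B.3.

**Lemma 3.3** (Warm starts). *For every $\beta$ there are $b,R$ such that, for every $\alpha_*>0$, the following holds once $\alpha_0$ is small enough. Given $w_0,\xi>0$ and a precise $\beta$-list predictor of error $\alpha_0$, we can compute lists $\mathcal H_j$ of at most $b$ Gaussians in time $(dk/(w_0\xi\alpha_*))^{\mathcal O_\beta(1)}$. With probability $1-\mathcal O(k\xi)$:*

1. *Every $H\in\mathcal H_j$ has $H(A_j)\ge1-\alpha_*$.*
2. *If $w_j\ge w_0$, some $H_j\in\mathcal H_j$ has $\rho(G_j,H_j)\le R$ and $\Sigma_j\preceq1.05\,\Sigma_{H_j}$.*

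Set $B=\beta b$. The map $x\mapsto\bigcup_{j\in L(x)}\mathcal H_j$ shows that the disjoint union $\mathcal H$ of the lists is $(B,\alpha_*)$-predictable. So Lemma 3.1 applies to this *known* family, including its spurious members. Let $\mathcal C$ be its set of clusters, so that $|\mathcal C|\le bk$. Let $H_C$ be the average of the members of $C$.

Choose $\bar R\ge R$ such that $\rho(G,H)\le R$ and $\rho(G,G')\le1$ imply $\rho(G',H)\le\bar R$. Call a Gaussian *admissible for $C$* if a member of $C$ covers it at radius $\bar R$. Let $\mathcal F_C$ consist of all sums of at most $B+2\beta$ terms $PG$, with $\deg P\le D$ and $G$ admissible for $C$.

There is $\Lambda=\Lambda(\beta,D)\ge1$ such that
$$\|f/H_C\|_{L^4(H_C)}\le\Lambda\|f\|_1\qquad\text{for all }f\in\mathcal F_C. \tag{1}$$
Indeed, split $f$ by Lemma 3.2, and let $H\in C$ cover $G_S$. Since $H_C\ge H/B$, Cauchy–Schwarz gives
$$\int f_S^4/H_C^3\le B^3\,\|f_S/G_S\|_{L^8(G_S)}^4\,\big(\mathbb E_H(G_S/H)^7\big)^{1/2}.$$
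The last factor is bounded by Fact A.1(3).

**Choice of constants.** The constants depend only on $\beta$ and are fixed in this order:

- $b,R,B,\bar R$ as above, and $K,c$ from Corollary 2.6 with $m=\beta$;
- $D$ from Lemma 3.6 below, and then $\Lambda$ from (1);
- $\theta=1/(16\Lambda^4)$, and $R_*,\alpha_*$ from Lemma 3.1 with $\eta=\theta^2/32$;
- finally, $\alpha_0$.

Lemma 3.1 bounds the average confusion between clusters. We next choose weights that make it small for each cluster.

**Lemma 3.4** (Balancing). *With probability $1-\xi$, we can compute in polynomial time weights $u_C\ge1$ with $\bar u:=\sum_Cu_C\le2|\mathcal C|$ and the following property. Let $h_C=u_CH_C$, $h=\sum_Ch_C$ and $\pi_C=h_C/h$. Then $e_C:=\mathbb E_{H_C}[1-\pi_C]\le\theta$ for every $C$.*

*Proof.* Start with $u_C=1$. Estimate every $e_C$ to within $\theta/4$ by sampling. While some estimate exceeds $3\theta/4$, double that $u_C$ and estimate again.

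Consider the potential $\Psi=\sum_Cu_Ce_C=\int(h-\sum_Ch_C^2/h)$. Fix a point, and put $a=h_C$ and $r=h-h_C$. The derivative of the integrand in $a$ is at least $r^2/(a+r)^2$. Doubling $a$ therefore raises the integrand by at least $\frac a4\big(\frac r{a+r}\big)^2$.

By Jensen's inequality, each doubling raises $\Psi$ by at least $u_Ce_C^2/4\ge u_C\theta^2/16$. It raises $\bar u$ by $u_C$. Hence $\Psi\ge(\bar u-|\mathcal C|)\theta^2/16$ throughout. Lemma 3.1 gives $\Psi\le\bar u\theta^2/32$. So $\bar u\le2|\mathcal C|$, and there are at most $|\mathcal C|$ doublings. □

Define the Hilbert norms $\|f\|^2=\int f^2/h$ and $\|f\|_C^2=\int f^2/h_C$. By Cauchy–Schwarz, $\|f\|_1\le\sqrt{u_C}\,\|f\|_C$.

**Lemma 3.5** (Decoupling). *For all functions $f_C$, we have $\|\sum_Cf_C\|^2\le\sum_C\|f_C\|_C^2$. If $f_C\in\mathcal F_C$ for all $C$, then $f=\sum_Cf_C$ also satisfies*
$$\sum_C\|f_C\|_C^2\le2\|f\|^2,\qquad\int(f/h)^4h\le4\Lambda^4\|f\|^4 .$$

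*Proof.* Put $g_C=f_C/h_C$, so that $f/h=\sum_C\pi_Cg_C$. Then
$$\sum_C\|f_C\|_C^2-\|f\|^2=\frac12\int h\sum_{C\ne C'}\pi_C\pi_{C'}(g_C-g_{C'})^2 .$$
The right side is nonnegative and at most $2\sum_Cu_C\,\mathbb E_{H_C}[(1-\pi_C)g_C^2]$.

If $f_C\in\mathcal F_C$, then (1) gives $\mathbb E_{H_C}g_C^4\le\Lambda^4(\mathbb E_{H_C}g_C^2)^2$. By Cauchy–Schwarz, the right side is then at most $2\Lambda^2\sqrt\theta\sum_C\|f_C\|_C^2=\frac12\sum_C\|f_C\|_C^2$. Finally, convexity and $u_C\ge1$ give
$$\int(f/h)^4h\le\sum_Cu_C\,\mathbb E_{H_C}g_C^4\le\Lambda^4\sum_C\|f_C\|_C^4\le4\Lambda^4\|f\|^4.\qquad\square$$

The algorithm appears in Algorithm 1. Its subroutines FIT and PROJECT are described below.

---

**Algorithm 1** Learning a GMM from a list predictor

**Input:** Samples from $p$, predictor $L$, accuracy $\varepsilon$
**Output:** A mixture $\widehat p$ of at most $k$ Gaussians

1. Set $\xi=(\varepsilon/k)^{a}$ for a large constant $a=a(\beta)$.
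2. Compute $\mathcal H$ (Lemma 3.3), its clusters, and the weights $u_C$ (Lemma 3.4).
3. Set $q_C\leftarrow0$ for all $C$.
4. Repeat $\lceil\log_2(\Lambda/\xi)\rceil$ times:
   - (a) For each $C$, set $\widehat P_C\leftarrow\mathrm{FIT}(q_C)$.
   - (b) Let $V_C$ be the span of all $PG$ with $\deg P\le D$, where $G$ is a member of $C$ or a component of $\widehat P_C$ that is admissible for $C$.
   - (c) Set $\sum_Cq_C\leftarrow\mathrm{PROJECT}(\sum_CV_C)$, with $q_C\in V_C$.
5. Form the mixture of the $\mathrm{FIT}(q_C)$ with weights proportional to $|\int q_C|$, and merge close components.

---

**Light components.** Step 4 uses a number $n_2$ of samples that is fixed in advance, with $1/\varepsilon\le n_2\le(dk/\varepsilon)^{\mathcal O_\beta(1)}$. Take $w_0=1/(100kn_2)$ in Lemma 3.3. With probability $0.99$, Step 4 sees no sample from a component lighter than $w_0$. We delete these components and renormalize, which moves $p$ by at most $\varepsilon/100$ in $W$.

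**Components of a cluster.** Assign each remaining $j$ to the cluster that contains $H_j$. This gives $p=\sum_Cp_C$. Let $w_C$ be the mass of $p_C$, and let $P_C=p_C/w_C$ when $w_C>0$.

If $i$ and $j$ are assigned to the same cluster, then $\rho(G_i,G_j)$ is bounded in terms of $R,R_*,B$. For $\alpha_0$ small enough, Fact A.1(3) then gives $G_i(A_j)\ge1-\frac1{\beta+2}$. This has two consequences.

- At most $\beta$ labels are assigned to $C$, since otherwise $\beta+1$ of the sets $A_j$ would share a point. In particular $V_C-p_C\subseteq\mathcal F_C$.
- Each component of $P_C$ has weight at least $1/(2\beta)$, since precision gives $w_C/2\le p(A_j)\le\beta w_j$ before renormalization.

**The subroutine FIT.** If $q_C=0$, return any member of $C$. Otherwise let $F=|q_C|/\|q_C\|_1$. Draw $n$ points from $H_C$, and select one with probability proportional to $|q_C|/H_C$. By (1), the ratio $F/H_C$ has mean one and variance at most $\Lambda^2$ under $H_C$. So the selected point has a law within $\Lambda/\sqrt n\le\xi$ of $F$, for $n=\lceil\Lambda^2/\xi^2\rceil$. Run Corollary 2.6(2) with $m=\beta$ on independent points generated in this way.

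Write $t_C=\|q_C-p_C\|_1$. When $w_C>0$, put $x_C=t_C/w_C+\xi$. Since $d_{\mathsf{TV}}(F,P_C)\le t_C/w_C$, with probability $1-\xi$ we have
$$W(\widehat P_C,P_C)\le2Kx_C^c. \tag{2}$$
This also holds when $q_C=0$, because then $x_C\ge1$.

**The subroutine PROJECT.** Let $V=\sum_CV_C$. Draw fresh samples $X_1,\dots,X_n\sim p$ and synthetic samples $Y_1,\dots,Y_n\sim h/\bar u$. Return the $q\in V$ that minimizes
$$\frac{\bar u}n\sum_{s}\Big(\frac qh(Y_s)\Big)^2-\frac2n\sum_s\frac qh(X_s).$$
The expectation of this objective is $\|q-p\|^2-\|p\|^2$.

By (1) and Lemma 3.5, $\|p\|\le\Lambda$. Fix an orthonormal basis $(v_i)$ of $V$ for the analysis. Lemma 3.5 shows that each entry of the empirical Gram matrix has variance at most $4\Lambda^4\bar u/n$. Each linear coefficient has variance at most
$$\frac1n\,\mathbb E_p(v_i/h)^2\le\frac{\|p\|}n\Big(\int(v_i/h)^4h\Big)^{1/2}\le\frac{2\Lambda^3}n .$$
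Since $\dim V\le\mathcal O_\beta(k(d+1)^D)$, Chebyshev's inequality shows that $n=(dk/\xi)^{\mathcal O_\beta(1)}$ samples give, with probability $1-\xi$,
$$\|q-p\|\le\min_{v\in V}\|v-p\|+\xi. \tag{3}$$

The guarantee (2) is only Hölder. The next lemma shows that polynomial factors more than make up for this loss.

**Lemma 3.6** (Approximation). *There is $D=D(\beta)$ such that, whenever (2) holds, some $v_C\in V_C$ satisfies $\|v_C-p_C\|_C\le\frac14(\|q_C-p_C\|_C+\xi w_C)$.*

*Proof.* If $w_C=0$, take $v_C=0$. Otherwise let $G_j$ be a component of $P_C$, and let $r$ be its distance from $V_C$ in the norm $(\int f^2/H_C)^{1/2}$. We bound $r$ in two ways.

First, $H_j\in C$ covers $G_j$. So Lemma A.2(1) gives $r\le\sqrt B\,\tau(R,D)$. We take $D\ge\lceil4/c\rceil$ large enough that this is at most $1$.

Second, by (2), some component $G'$ of $\widehat P_C$ has $d_{\mathsf{TV}}(G_j,G')\le\delta:=4\beta Kx_C^c$. Suppose $\delta$ is below a small constant. Then $H_j$ covers $G'$ at radius $\bar R$, by Fact A.1(2) and the slack between $1.05$ and $1.1$. Let $P$ be the polynomial of degree $\lceil4/c\rceil$ given by Lemma A.2(2). Then
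$$r^2\le B\int\frac{(G_j-PG')^2}{H_j}\le B\,\|G_j/G'-P\|_{L^4(G')}^2\,\big(\mathbb E_{H_j}(G'/H_j)^3\big)^{1/2}.$$
Hence $r\le K_1x_C^2$, where $K_1$ depends on $\beta$ but not on $D$. If $\delta$ is not small, then $x_C$ is bounded below, and the same bound follows from $r\le1$ after enlarging $K_1$.

Now enlarge $D$ so that $\sqrt B\,\tau(R,D)\le1/(16K_1)$. The geometric mean of the two bounds gives $r\le x_C/4$. Summing over the components yields
$$\|v_C-p_C\|_C\le\frac{t_C+\xi w_C}{4\sqrt{u_C}} .$$
To finish, use $t_C\le\sqrt{u_C}\|q_C-p_C\|_C$ and $u_C\ge1$. □

**Proof of Theorem 1.1.** Let $\Delta=(\sum_C\|q_C-p_C\|_C^2)^{1/2}$. Initially $\Delta\le\Lambda$. In any round, Lemmas 3.5 and 3.6 give $\min_{v\in V}\|v-p\|\le(\Delta+\xi)/4$. By (3) and Lemma 3.5, the value after the round satisfies
$$\Delta'\le\sqrt2\Big(\frac{\Delta+\xi}4+\xi\Big)\le\frac\Delta2+2\xi .$$
So Step 4 ends with $\Delta\le5\xi$. Then $t:=\sum_Ct_C\le\sqrt{\bar u}\,\Delta\le5\xi\sqrt{2bk}$.

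The cluster weights in Step 5 are within $2t$ of $(w_C)$ in $\ell_1$. By (2) and concavity, the mixture formed there is within
$$\zeta:=2K(5\xi\sqrt{2bk}+\xi)^c+5\xi\sqrt{2bk}$$
of $p$ in $W$. It has at most $Bk$ components.

It remains to merge components. We use the Hellinger distance $d_{\mathsf H}$, which has a closed form for Gaussians and satisfies $d_{\mathsf H}^2\le d_{\mathsf{TV}}\le\sqrt2d_{\mathsf H}$. Each component of weight above $\sqrt\zeta$ is within Hellinger distance $\zeta^{1/4}$ of a true component. Among these heavy components, keep a maximal subset with pairwise distances above $2\zeta^{1/4}$. This subset has at most $k$ members. Move the weight of every other component to its nearest kept component, at a cost of at most $Bk\sqrt\zeta+3\zeta^{1/4}$.

For $a(\beta)$ large enough, the total error is at most $\varepsilon$. The total failure probability is at most $0.01+\mathcal O_\beta(k\xi\log(1/\xi))\le0.1$. Every step takes time $(dk/\varepsilon)^{\mathcal O_\beta(1)}$. □

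## 4 LOWER BOUNDS

The first two parts of Theorem 1.3 use standard moment matching; see, e.g., Wu & Yang (2020).

**Proof of Theorem 1.3, parts 1 and 2.** Fix $a\in(0,1]$. Let $p$ and $p'$ be the uniform mixtures of $\mathcal N(a\cos\frac{2\pi j+\vartheta}{k},1)$ over $j\in[k]$, for $\vartheta=\pi/3$ and $\vartheta=2\pi/3$ respectively. The two sets of means have the same moments of order below $k$. Expanding in Hermite polynomials gives
$$d_{\mathsf{TV}}(p,p')\le\Big(\sum_{n\ge k}a^{2n}/n!\Big)^{1/2}\le a^k\sqrt{e/k!}.$$
The Chebyshev polynomial $T_k(\mu/a)$ equals $1/2$ on one set of means and $-1/2$ on the other. Since $|T_k'|\le k^2$ on $[-1,1]$, the two sets are at distance at least $a/k^2$. Hence $W(p,p')\ge a/(4k^2)$. A learner with accuracy $a/(9k^2)$ therefore distinguishes $p$ from $p'$.

For part 1, take $k=\beta$, $a=9\beta^2\varepsilon$ and $L\equiv[\beta]$. This predictor is precise and never errs, and it is the same for both mixtures.

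For part 2, take $a=1$. Given $x$, let $J$ and $J'$ be independent labels drawn from the posteriors under $p$ and $p'$. Under either mixture, the oracle can output $\{J,J'\}$ by using the true label for one entry and sampling the other. The law of the list given $x$ is the same in both cases, so the lists do not help to distinguish the mixtures. Each label is listed with probability at most $2/k+d_{\mathsf{TV}}(p,p')$, which is at most $3/k$ for $k\ge5$. □

For part 3 we use a Gaussian channel code at capacity, where decoding fails with a prescribed constant probability (cf. Polyanskiy et al., 2010).

**Proof of Theorem 1.3, part 3.** We may assume $\alpha\le1/2$. Put $a=\alpha/2$, let $\varphi$ be the standard normal density, and choose $z$ with $\int_{-\infty}^z\varphi=a$.

By smoothing and discretizing, fix a positive combination $\lambda$ of $b=b(\alpha)$ univariate Gaussians such that $\|\varphi1_{(z,\infty)}-\lambda\|_1\le a/4$. We may take its total mass to be at most $1$, and each of its Gaussians to have mass at least $1-a$ on $(z,\infty)$. The remainder $\varphi1_{(z,\infty)}-\lambda$ can be approximated arbitrarily well in $L^1$ by a finite signed combination $\nu$ of Gaussians whose absolute coefficients sum to at most $a/2$.

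*The gadget.* For large $r$, take a block of $N=\lceil e^{r^2/2+rz}\rceil$ coordinates. For a function $g$ on $\mathbb R$, let $g^{[i]}(x)=g(x_i-r)\prod_{i'\ne i}\varphi(x_{i'})$. Say that coordinate $i$ is *flagged* if $x_i>r+z$. Under the standard Gaussian $\varphi_N$, some coordinate is flagged with probability $\mathcal O_\alpha(1/r)$.

Under $\varphi_N$, the ratios $(\varphi1_{(-\infty,z]})^{[i]}/\varphi_N$ are independent with mean $a$. Their second moment is $\int_{-\infty}^z\varphi(y)e^{ry+r^2/2}dy=o(N)$. So their average tends to $a$ in $L^1$ as $r\to\infty$. Up to an arbitrarily small $L^1$ error, we obtain
$$\varphi_N\approx\frac1{aN}\sum_{i=1}^N(\varphi-\lambda-\nu)^{[i]}.$$
Call the Gaussians in $\varphi^{[i]}$ and $\lambda^{[i]}$ *settled*, and those in $\nu^{[i]}$ *pending*. The absolute coefficients sum to at most $2/a$ for settled terms and at most $1/2$ for pending terms.

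*Iteration.* Start from a standard Gaussian $G_0$, and apply the gadget in one block. Apply it again to each pending term, each time in a fresh block. Every Gaussian is standard in the blocks that it does not use. After $T$ generations, discard the pending terms, whose total coefficient is at most $2^{-T}$.

Choose $T$ and the successive gadgets so that the total error is at most $\delta$, and so that the flag probabilities under $G_0$ sum to at most $a$. We obtain settled Gaussians $G_i$ with
$$\Big\|G_0-\sum_ic_iG_i\Big\|_1\le\delta,\qquad\sum_i|c_i|\le4/a .$$

*The predictor.* Pick a flagged coordinate in the most recently created block that has one, and list the $b+1$ settled Gaussians attached to that coordinate. If nothing is flagged, list $G_0$. A settled Gaussian flags its own coordinate with probability at least $1-a$. It flags another coordinate in the same or a later block with probability at most $a$. So the family is $(b+1,\alpha)$-predictable, and $d_{\mathsf{TV}}(G_0,G_i)\ge1-2a\ge1/2$.

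Let $p$ and $p'$ be the normalizations of $G_0+\sum_{c_i<0}|c_i|G_i$ and $\sum_{c_i>0}c_iG_i$. Then $d_{\mathsf{TV}}(p,p')\le\delta$, while $W(p,p')\ge1/(2+8/a)$. □

## CONCLUSION

With a sufficiently accurate and precise list predictor, the exponent for learning the components of a GMM depends only on the list size, even when components overlap. We leave open whether precision can be dropped from Theorem 1.1. We also do not know whether polynomially many samples suffice for every error rate $\alpha<1$. Theorem 1.3(3) rules out a stability bound independent of $k$ in that regime, but not one that loses a polynomial factor in $k$.

## REFERENCES

Anonymous. Learning-augmented learning of Gaussian mixture models. Manuscript, n.d.

J. Arbas, H. Ashtiani, and C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. *ICML*, 2023.

H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.

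A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022. arXiv:2012.02119.

M. Belkin and K. Sinha. Polynomial learning of distribution families. *SIAM J. Comput.*, 2015.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

S. Chen and A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas, S. Hopkins, D. Kane, and S. Karmalkar. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417, 2020.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

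M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. *STOC*, 2015.

M. Ivkov and P. Kothari. List-decodable covariance estimation. *STOC*, 2022. arXiv:2206.10942.

A. Liu and A. Moitra. Learning GMMs with nearly optimal robustness guarantees. *COLT*, 2022. arXiv:2104.09665.

M. Mitzenmacher and S. Vassilvitskii. Algorithms with predictions. In *Beyond the Worst-Case Analysis of Algorithms*, 2020.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.

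O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A PRELIMINARIES

No constant in the appendices depends on $d$. The distance $\rho$ is affine invariant. For $G=\mathcal N(0,I)$ and $H=\mathcal N(\mu,\Sigma)$,
$$\sigma_G(H)^2=\tfrac12\|\Sigma^{-1}-I\|_F^2+\|\Sigma^{-1}\mu\|^2,\qquad\sigma_H(G)^2=\tfrac12\|\Sigma-I\|_F^2+\|\Sigma^{1/2}\mu\|^2 .$$
In particular, $\rho$ is bounded exactly when the parameter distance of Ivkov & Kothari (2022) is bounded.

**Fact A.1.**

1. *If $\rho(G,G')\le R$ and $\rho(G',G'')\le R$, then $\rho(G,G'')\le R^+$. Here $R^+\ge R$ depends only on $R$, and $R^+=\mathcal O(R)$ for $R\le1$.*
2. *If one of $\sigma_G(H)$, $\rho(G,H)$, $d_{\mathsf{TV}}(G,H)$ is below a small absolute constant, then all three agree up to absolute factors.*
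3. *If $\rho(G,H)\le R$, $r>1$, and $\Sigma_G\preceq\lambda\Sigma_H$ with $\lambda<r/(r-1)$, then $\mathbb E_H(G/H)^r=\mathcal O_{R,r,\lambda}(1)$. Some $r>1$ depending only on $R$ always qualifies. Hence $G(S)\to0$ as $H(S)\to0$, uniformly over pairs with $\rho(G,H)\le R$.*

Parts 1 and 2 follow from the formulas above and the total variation estimate of Arbas et al. (2023). For part 3, take $H$ standard and $G=\mathcal N(\mu,\mathrm{diag}(\lambda_i))$. Then
$$\mathbb E_H(G/H)^r=\prod_i\frac{\lambda_i^{(1-r)/2}}{\sqrt{r-(r-1)\lambda_i}}\exp\Big(\frac{r(r-1)\mu_i^2}{2(r-(r-1)\lambda_i)}\Big),$$
and the logarithm of the $i$-th factor is $\mathcal O((\lambda_i-1)^2+\mu_i^2)$.

We use three classical inequalities.

- **Hypercontractivity** (O'Donnell, 2014). If $f_n$ is the degree-$n$ Hermite part of a function on Gaussian space, then $\|\sum_nf_n\|_r^2\le\sum_n(r-1)^n\|f_n\|_2^2$ for $r\ge2$.
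- **Anticoncentration** (Carbery & Wright, 2001). A quadratic polynomial $\ell$ of a Gaussian vector satisfies $\Pr[|\ell|\le s\|\ell\|_2]=\mathcal O(\sqrt s)$.
- **Turán–Nazarov** (Nazarov, 1993). A nonzero trigonometric polynomial $\ell$ of degree at most two satisfies $|\{t\in I:|\ell(t)|\le s\sup_I|\ell|\}|=\mathcal O(s^{1/4})|I|$ on every arc $I$.

Let $G$ be standard and let $f/G=\sum_nf_n$ be a Hermite expansion in $L^2(G)$. The *generating function* of $f$ is $F(y)=\int f(x)e^{y^\top x-y^\top y/2}dx$, for $y\in\mathbb C^d$. Its degree-$n$ homogeneous part $F_n$ depends only on $f_n$. For a standard complex Gaussian vector $y$, we have $\mathbb E|F_n(y)|^2=\|f_n\|_2^2$. If $f=P\cdot\mathcal N(\mu,I+A)$, then $F(y)=\tilde P(y)e^{\mu^\top y+y^\top Ay/2}$ with $\deg\tilde P\le\deg P$.

**Lemma A.2.**

1. *If $H$ covers $G$ at radius $R$, then some polynomial $P$ of degree at most $D$ has $\|G/H-P\|_{L^2(H)}\le\tau(R,D)$, where $\tau(R,D)\to0$ as $D\to\infty$.*
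2. *If $d_{\mathsf{TV}}(G,H)\le\delta$ and $\delta$ is below a small absolute constant, then some $P$ of degree at most $D$ has $\|G/H-P\|_{L^4(H)}=\mathcal O_D(\delta^{D/2})$.*

*Proof.* Take $H$ standard, $G=\mathcal N(\mu,I+A)$, and $G/H=\sum_nf_n$. Let $G_s=\mathcal N(s\mu,I+s^2A)$. Comparing generating functions gives $\sum_ns^{2n}\|f_n\|_2^2=\mathbb E_H(G_s/H)^2$, provided that $0\prec I+s^2A\prec2I$.

By Fact A.1(3), this sum is $\mathcal O_R(1)$ for some $s=s(R)>1$ in case 1. In case 2 it is $\mathcal O(1)$ for some $s=\Omega(\delta^{-1/2})$. Truncate the expansion at degree $D$, using hypercontractivity in case 2. □

## B MISSING PROOFS FROM SECTION 3

For independent standard Gaussian vectors $X$ and $Y$, write $X_t=X\cos t+Y\sin t$. The process $(X_t)$ is stationary, and each $X_t$ is standard Gaussian. A polynomial of degree $D$ restricts to a trigonometric polynomial of degree at most $D$ in $t$. Measures and integrals on the circle are normalized to total mass one.

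### B.1 PROOF OF LEMMA 3.1

Write $\alpha=\alpha_*$, and let $L$ be the predictor. Discard the zero weights and normalize so that $\sum_iu_i=1$. Let $\pi_i=u_iG_i/h$. Draw $Z\sim h$, and then draw $J,J'$ independently from $\pi(Z)$. The sum in the lemma is the probability that $J$ and $J'$ lie in different clusters. So it suffices to bound $\Pr[\rho(G_J,G_{J'})>R_*]$.

Fix $1\le M_0<M$, and set $a=\alpha+Be^{-M_0}$. Since $\Pr[J\notin L(Z)]\le\alpha$, we have $\Pr[\pi_J(Z)\le e^{-M_0}]\le a$. Let $\ell_{ji}=\log(\pi_i/\pi_j)$, which is a quadratic polynomial. Define
$$E_j=\{x:\ell_{ji}(x)>-M\text{ for more than }B\text{ indices }i\},$$
$$N_j=\{x:|\ell_{ji}(x)|\le M_0\text{ for some }i\text{ with }\sigma_{G_j}(G_i)>R_*\}.$$

Suppose $\rho(G_J,G_{J'})>R_*$ and both $\pi_J(Z)$ and $\pi_{J'}(Z)$ exceed $e^{-M_0}$. Then $Z\in N_J\cup N_{J'}$. Hence
$$\Pr[\rho(G_J,G_{J'})>R_*]\le2a+2\Pr[Z\in N_J].$$

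Suppose next that $Z\in E_J$ and $\pi_J(Z)>e^{-M_0}$. Then some $i\notin L(Z)$ has $\pi_i(Z)\ge e^{-M-M_0}$. The expected posterior mass outside $L(Z)$ is at most $\alpha$. By Markov's inequality,
$$\Pr[Z\in E_J]\le a+\alpha e^{M+M_0}.$$

We claim that if $R_*$ is a large absolute multiple of $M$, then for every $j$,
$$G_j(N_j)\le8\,G_j(E_j)+\mathcal O\big(B(M_0/M)^{1/4}\big). \tag{4}$$

To prove this, take $G_j$ standard and write $\ell_i(t)=\ell_{ji}(X_t)$. Call $i$ *steep* if $\max_t|\ell_i(t)|>M$. Let $T$ be the set of $t$ at which $|\ell_i(t)|\le M_0$ for some steep $i$.

If $X\in N_j$, fix an index $i$ that witnesses this, depending only on $X$. By anticoncentration, $|\ell_{ji}(Y)|>M$ with probability at least $1/2$, and in that case $0\in T$. By stationarity, $G_j(N_j)\le2\Pr[0\in T]=2\,\mathbb E|T|$.

Now fix $X$ and $Y$, and let $E=\{t:X_t\in E_j\}$. For each steep $i$, the set $\{|\ell_i|<M\}$ is a finite union of open arcs, and $|\ell_i|=M$ at their endpoints. Every point outside $E$ lies in at most $B$ of these arcs. We split the arcs into two classes.

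- *Arcs with $|I\cap E|>|I|/2$.* A minimal subfamily with the same union covers each point at most twice. So their union has measure at most $4|E|$.
- *All other arcs.* Their total length is at most $2\sum_I|I\setminus E|\le2B$. By Turán–Nazarov, the inequality $|\ell_i|\le M_0$ holds on at most an $\mathcal O((M_0/M)^{1/4})$ fraction of each.

Hence $|T|\le4|E|+\mathcal O(B(M_0/M)^{1/4})$. Since $\mathbb E|E|=G_j(E_j)$, this proves (4).

Averaging (4) over $J$ gives
$$\Pr[\rho(G_J,G_{J'})>R_*]\le18a+16\alpha e^{M+M_0}+\mathcal O\big(B(M_0/M)^{1/4}\big).$$
Choosing first $M_0$, then $M$, and then $\alpha$ makes this at most $\eta$.

Finally, suppose that a cluster has more than $B$ members. Take a connected set of $B+1$ of them, and let $G$ be one of these. By Fact A.1(1), all are within a distance of $G$ that is bounded in terms of $B$ and $R_*$. For $\alpha$ small enough, Fact A.1(3) gives $G(A_i)>1-\frac1{B+1}$ for each of them. So some point receives $B+1$ labels, a contradiction. □

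### B.2 PROOF OF LEMMA 3.2

Constants in this section may depend on $m$ and $D$. We first treat Gaussians that are very close together, using the operators of Liu & Moitra (2022).

**Lemma B.1.** *There are $\delta_0,K_0>0$ such that, if $\rho(G,G_i)\le\delta_0$ for all $i$, then $\|f/G\|_{L^8(G)}\le K_0\|f/G\|_{L^2(G)}$.*

*Proof.* Take $G$ standard and $G_i=\mathcal N(\mu_i,I+A_i)$. Let $F$ be the generating function of $f$. For fixed $y$, put $a_i=\mu_i^\top y$, $b_i=y^\top A_iy$ and $s=\sum_i(|a_i|+|b_i|)$. Then
$$\phi_0(z):=F(zy)=\sum_ir_i(z)e^{a_iz+b_iz^2/2},$$
where the $r_i$ are polynomials of degree at most $D$.

The operator $\partial_z-a_i-b_iz$ differentiates the polynomial in the $i$-th term. It raises the degrees of the other polynomials by at most one. So a product of $N=N(m,D)$ such operators annihilates $\phi_0$. Let $\phi_l$ be the result of applying the first $l$ of them, so that $\phi_N=0$.

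The vector $\phi=(\phi_0,\dots,\phi_{N-1})$ solves the linear system $\phi_{l-1}'=(a_{i(l)}+b_{i(l)}z)\phi_{l-1}+\phi_l$. Grönwall's inequality gives $\|\phi(3)\|\le e^{3+9s}\|\phi(0)\|$. Also $\|\phi(0)\|\le\mathcal O((1+s)^N)\sum_{n<N}|F_n(y)|$. Therefore
$$|F(3y)|\le\mathcal O(e^{10s})\sum_{n<N}|F_n(y)| .$$

Now let $y$ be a standard complex Gaussian vector. The variables $a_i$ and $b_i$ are polynomials of degree at most two with $L^2$ norm $\mathcal O(\delta_0)$. So $\mathbb Ee^{40s}=\mathcal O(1)$ for small $\delta_0$. Cauchy–Schwarz and hypercontractivity for the $F_n$ give
$$\sum_n9^n\|f_n\|_2^2=\mathbb E|F(3y)|^2\le\mathcal O(1)\sum_{n<N}\|f_n\|_2^2 .$$
By hypercontractivity, the left side is at least $\|f/G\|_{L^8(G)}^2$. □

Next we show that distant Gaussians cannot cancel a tight group. We begin on the circle.

**Lemma B.2.** *For every $\gamma>0$ there are $\delta,\kappa>0$ with the following property. Let $g=\sum_{i=1}^mr_ie^{\ell_i}$, where $r_i$ and $\ell_i$ are real trigonometric polynomials of degrees at most $D$ and $2$. Let $S\subseteq[m]$ satisfy $\|\ell_i'\|_\infty\le\delta$ for $i\in S$ and $\|\ell_i'\|_\infty\ge\gamma$ for $i\notin S$. Then $g_S=\sum_{i\in S}r_ie^{\ell_i}$ satisfies $\int|g|\ge\kappa|g_S(0)|$.*

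*Proof.* For $n\in\mathbb Z$, the operator $\partial-\ell_i'-\mathrm in$ removes the frequency $n$ from $r_i$. It raises the degree of every other coefficient by at most two. So any partial sum of $g$ is annihilated by a product of such operators, involving only the indices $i$ in that sum. The number of factors and the integers $n$ depend only on $m$, $D$ and the index set.

Suppose the lemma fails. Take counterexamples with $\delta,\kappa\to0$ and with $S$ fixed. Each $g_S$ is nonzero and solves a monic linear differential equation of fixed order. Scale $g$ so that the initial data of $g_S$ at $0$ form a unit vector. Then $\int|g|\to0$.

The coefficients of the equation converge smoothly to those of a product of operators $\partial-\mathrm in$. So along a subsequence, $g_S$ converges smoothly on $[0,2\pi]$ to a nonzero function
$$\phi(t)=\sum_n\phi_n(t)e^{\mathrm int},$$
where the sum is finite and the $\phi_n$ are polynomials.

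Let $\mathcal L$ be the annihilator of $g-g_S$, with each factor divided by $1+\|\ell_i'\|_\infty$. Along a further subsequence, each factor converges to an operator $a\partial-b(t)-\mathrm ian$. Here $a\in[0,1]$, and $b$ is a real trigonometric polynomial with mean zero and $\|b\|_\infty\ge\gamma/(1+\gamma)$. Since $\mathcal Lg_S=\mathcal Lg$ and $\int|g|\to0$, testing against smooth functions supported in $(0,2\pi)$ shows that the limiting product annihilates $\phi$.

However, $b$ has a top frequency $n_b\ge1$. If $\phi$ has top frequency $n_0$, then applying one limiting factor gives a function of the same form, with nonzero top term $-\hat b(n_b)\phi_{n_0}(t)e^{\mathrm i(n_0+n_b)t}$. So no product of these factors annihilates $\phi$, a contradiction. □

**Lemma B.3.** *For every $\gamma\in(0,1]$ there are $\delta(\gamma)\in(0,\delta_0]$ and $\kappa(\gamma)>0$ with the following property. If $\rho(G,G_i)\le\delta(\gamma)$ for $i\in S$ and $\rho(G,G_i)\ge\gamma$ for $i\notin S$, then $\|f\|_1\ge\kappa(\gamma)\|f_S/G\|_{L^2(G)}$.*

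*Proof.* Take $G$ standard, and put $g(t)=(f/G)(X_t)$ and $\ell_i(t)=\log(G_i/G)(X_t)$. By Lemma B.1 and the Paley–Zygmund inequality, $|g_S(0)|\ge\frac12\|f_S/G\|_{L^2(G)}$ with probability at least a constant $p_0>0$.

For $i\notin S$, Fact A.1(2) gives $\sigma_G(G_i)=\Omega(\gamma)$. Apply anticoncentration to $\ell_i(\pi/2)-\ell_i(0)$. This shows that $\|\ell_i'\|_\infty\ge\gamma'$ except with probability $p_0/(2m)$, where $\gamma'=\Omega(\gamma)$.

For $i\in S$, we have $\mathbb E\int(\ell_i-\mathbb E\ell_i)^2\le\delta(\gamma)^2$. By Markov's inequality and the equivalence of norms on trigonometric polynomials of degree two, $\|\ell_i'\|_\infty=\mathcal O(\delta(\gamma))$ except with probability $p_0/(2m)$.

Choose $\delta(\gamma)$ small enough that Lemma B.2 applies with $\gamma'$. With probability at least $p_0/2$, we then have $\int|g|\ge\frac\kappa2\|f_S/G\|_{L^2(G)}$. Finally, $\|f\|_1=\mathbb E\int|g|$. □

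To prove Lemma 3.2, choose $1=\gamma_0>\gamma_1>\cdots$ with $\gamma_{l+1}\le\delta(\gamma_l)$ and $\gamma_{l+1}^+\le\gamma_l$. For some $l\le m^2$, no pair has $\rho(G_i,G_j)\in(\gamma_{l+1},\gamma_l]$. By Fact A.1(1), the relation $\rho\le\gamma_{l+1}$ is then an equivalence relation on the $G_i$. Take its classes as the groups, with arbitrary centers. Lemmas B.1 and B.3 give the claim with $\Lambda_0=K_0/\min_{l\le m^2}\kappa(\gamma_l)$. □

### B.3 PROOF OF LEMMA 3.3

Draw enough samples that every label with $w_j\ge w_0$ is listed on as many points as we need below. This is possible because $p(A_j)\ge(1-\alpha_0)w_j$. Labels with too few points receive an empty list.

Fix $j$ with $w_j\ge w_0$, and write $G=G_j$ and $A=A_j$. The points in $A$ are drawn from $Q=p(\cdot\mid A)$. By precision,
$$Q\ge G1_A/\beta .$$

**Step 1: list-decoding.** A sample from $Q$ can be coupled to equal a sample from $G$ with probability at least $(1-\alpha_0)/\beta$. So Theorem 2.4 applies with $\gamma=1/(2\beta)$ and succeeds with probability at least $0.98$. Run it on $T=\mathcal O(\log(1/\xi))$ independent batches. With probability $1-\xi$, at least half of the runs succeed.

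Let $R_1=R_0^+$. Call an output *popular* if at least half of the runs contain a Gaussian within distance $R_1$ of it. Every output within $R_0$ of $G$ is popular. Keep a maximal set of popular outputs with pairwise distances above $R_1^+$.

Each output is within $R_1$ of at most one kept Gaussian, so at most $b:=2b_0$ are kept. One of them is within a constant $R_2=R_2(\beta)$ of $G$.

**Step 2: widening.** We apply the following procedure to each kept Gaussian $H$, and analyze it when $\rho(G,H)\le R_2$. Take $H$ standard, and let $\Sigma$ be the covariance of $G$. Choose an integer $s$ with $1.02^s\ge3\beta$. Let $v(x)$ be the vector of orthonormal Hermite polynomials of degree at most $2s$.

Draw fresh points $x_1,\dots,x_n\sim Q$, and write $\widehat{\mathbb E}$ for the average over them. For $\omega\in[0,1]^n$, let $\Gamma(\omega)=\widehat{\mathbb E}[\omega vv^\top]$. For a small constant $\lambda$, compute an $\omega$ that maximizes the concave function
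$$\widehat{\mathbb E}[\omega]-\lambda\|\Gamma(\omega)\|_{\mathrm{op}} .$$
An additive optimization error of $\lambda$ changes only the constants below.

For the analysis, mark each $x_i$ with probability $G(x_i)/(\beta Q(x_i))$, and let $\omega^*$ indicate the marked points. By Fact A.1(3), Hölder's inequality and hypercontractivity, there is $K_2=K_2(\beta)\ge1$ such that $\mathbb E_GP^2\le K_2\|P\|_{L^2(H)}^2$ whenever $\deg P\le2s$. Fourth moments are bounded in the same way.

Chebyshev's inequality now shows that, for polynomial $n$ and with probability $1-\xi$, the matrix $\Gamma(\omega^*)$ is within $\lambda$ of $\mathbb E_G[1_Avv^\top]/\beta$ in Frobenius norm. In particular, $\|\Gamma(\omega^*)\|_{\mathrm{op}}\le2K_2$. Comparing $\omega$ with $0$ and with $\max(\omega,\omega^*)$ gives
$$\|\Gamma(\omega)\|_{\mathrm{op}}\le1/\lambda,\qquad\widehat{\mathbb E}[\omega^*(1-\omega)]\le2\lambda K_2 .$$

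For a unit vector $z$, let $P_z(x)=\langle z,x\rangle^{2s}$, and put $m_s=(2s-1)!!$. Then $\mathbb E_GP_z\ge m_s(z^\top\Sigma z)^s$. Applying Cauchy–Schwarz to the mass lost through $A^c$ and through $\omega^*(1-\omega)$, we obtain
$$\widehat{\mathbb E}[\omega P_z]\ge\frac{\mathbb E_GP_z}\beta-\Big(\sqrt{\alpha_0K_2}+\lambda+2K_2\sqrt\lambda\Big)\|P_z\|_{L^2(H)}\ge\frac{m_s(z^\top\Sigma z)^s}\beta-1, \tag{5}$$
provided that $\alpha_0$ and $\lambda$ are small enough in terms of $\beta$.

For an upper bound, let $T_l=\widehat{\mathbb E}[\omega\,\mathrm{He}_l(x)]$ be the weighted Hermite moment tensors, for $1\le l\le2s$. Then $\|T_l\|_F\le\sqrt{l!}/\lambda$. Flatten each $T_l$ into a $d\times d^{l-1}$ matrix. Let $\mathcal U$ be the span of all their left singular vectors with singular value above $\lambda$. Its dimension is $\mathcal O_\beta(1)$.

For a unit vector $z\perp\mathcal U$, we have $|\langle T_l,z^{\otimes l}\rangle|\le\lambda$. The constant term in the Hermite expansion of $P_z$ is $m_s$. So $\widehat{\mathbb E}[\omega P_z]\le m_s+1$ for small $\lambda$. Together with (5), this gives $(z^\top\Sigma z)^s\le3\beta$, and hence $z^\top\Sigma z\le1.02$.

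Let $\Pi$ be the projection onto $\mathcal U$. We have $\|\Sigma\|_{\mathrm{op}}\le1+2R_2$. By Cauchy–Schwarz,
$$\Sigma\preceq1.02^2(I-\Pi)+51(1+2R_2)\Pi .$$
Replace $H$ by $H'=\mathcal N(0,I+51(1+2R_2)\Pi)$. Then $\Sigma\preceq1.05\,\Sigma_{H'}$. Since $\dim\mathcal U$ is bounded, $\rho(G,H')$ is at most a constant $R=R(\beta)$.

**Step 3: testing.** For every label $j$ and each of its widened candidates $H'$, estimate $H'(A_j)$ to within $\alpha_*/4$ by querying the predictor on samples from $H'$. Keep $H'$ if the estimate is at least $1-\alpha_*/2$. This guarantees (1) of the lemma.

If $\rho(G_j,H')\le R$ and $\alpha_0$ is small enough in terms of $R$ and $\alpha_*$, then Fact A.1(3) gives $H'(A_j)\ge1-\alpha_*/4$. So the good candidate is kept, which proves (2). □
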